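# Accelerated Inexact Proximal Point and Gradient Algorithms with Variable Step Sizes: A Bounded Variation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov's gradient method and the accelerated inexact proximal point algorithm of He and Yuan use a momentum that ignores the step sizes, and their analyses require the step sizes to be monotone. We determine how far this requirement can be relaxed. Let the step sizes lie in a compact subinterval of $(0,\infty)$, and let the steps be accepted by the usual sufficient decrease test or by the He–Yuan criterion. Then an $O(1/k^2)$ bound, with a constant independent of the objective and the dimension, holds if and only if the step sizes have bounded variation. For each such step size sequence, whether or not its variation is bounded, the worst-case constant lies between two exponential functions of the variation. We also show that backtracking which first enlarges the previous step by a fixed factor, or restarts from a fixed value, makes Nesterov's method diverge geometrically on some smooth strongly convex function of finitely many variables. Finally, with nondecreasing parameters and exact proximal steps, the iterates converge weakly on every solvable convex problem in Hilbert space if and only if the parameters are bounded.

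**Keywords** Convex minimization · Proximal point algorithm · Acceleration · Backtracking · Bounded variation · Lower bound

## 1 Introduction

The proximal point algorithm (PPA) converges for any proximal parameters that are bounded away from zero [1]. Its accelerated relatives come with restrictions. Nesterov's method [2] and FISTA [3] never let the step size increase. He and Yuan [4] use the same momentum in an inexact PPA and never let the parameter decrease. Since either kind of monotonicity gives the rate $O(1/k^2)$, one may suspect that neither is needed.

We show that monotonicity can be weakened to bounded variation and no further. This concerns step sizes bounded above and away from zero, the acceptance tests of [2, 4], and bounds that are uniform in the objective, as in [4]. The main result is the necessity: *every* such sequence of infinite variation destroys the bound, however slowly the variation accumulates.

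Section 2 describes the algorithms and the earlier results. Section 3 records an upper bound, and Sect. 4 proves a lower bound for each individual step size sequence, which gives the characterization. Section 5 applies the construction to backtracking. Exact proximal steps are treated in Sect. 6, and Sect. 7 concludes.

## 2 Motivation

We study

$$\min\{f(x)\mid x\in\mathcal H\},\tag{1}$$

where $\mathcal H$ is a real Hilbert space and $f$ is proper, closed and convex, with a minimizer $x^*$. Constraints may be included in $f$. We call $f$ *smooth* if it has a Lipschitz continuous gradient on $\mathcal H$.

A *momentum sequence* is a sequence with

$$1=t_1<t_2\le t_3\le\cdots,\qquad t_k^2-t_k\le t_{k-1}^2\quad(k\ge2).\tag{2}$$

It satisfies $t_k\le 2t_{k-1}$. Equality in the last condition of (2) defines *Nesterov's momentum*, for which $(k+1)/2\le t_k\le k$. The sequences of Chambolle and Dossal [5] also satisfy (2).

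> **Algorithm 1: An accelerated inexact PPA with step sizes $\lambda_k>0$**
>
> **Step 0.** Choose $x_0\in\mathcal H$ and put $y_1=x_0$.
>
> **Step $k$** $(k\ge1)$. Find $g_k$ such that $x_k=y_k-\lambda_kg_k$ satisfies
> $$f(w)\ge f(x_k)+\langle g_k,w-x_k\rangle-\frac{\lambda_k}{2}\|g_k\|^2,\quad\forall w\in\mathcal H.\tag{3}$$
> Then put
> $$y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).\tag{4}$$

Three standard types of step satisfy (3).

- **Type E** is the exact proximal step, $g_k\in\partial f(x_k)$.
- **Type G** is a gradient step that passes the test of [2, 3]:
$$g_k=\nabla f(y_k),\qquad f(x_k)\le f(y_k)-\frac{\lambda_k}{2}\|g_k\|^2.\tag{5}$$
- **Type H** is a step that meets the criterion of [4]: for some $z_k$,
$$g_k=\nabla f(z_k),\qquad \langle z_k-x_k,\nabla f(z_k)-\nabla f(x_k)\rangle\le\frac{1}{2\lambda_k}\|y_k-x_k\|^2.\tag{6}$$

For type H, (3) is [4, Lemma 4.1]. The projected and composite versions of these steps satisfy (3) as well. Our examples for types G and H need no constraints.

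With Nesterov's momentum, the error $f(x_k)-f(x^*)$ is $O(1/(\lambda_kk^2))$ for nonincreasing step sizes [2, 3], and $O(1/(\lambda_1k^2))$ for nondecreasing ones [4]. General step sizes are usually handled by making $t_k$ depend on $\lambda_k$, as in Güler [6] and Scheinberg, Goldfarb and Bai [7]; see also the compatibility conditions in [8]. In a line search, this moves $y_k$ at every trial. Liu, Wang and Liu [9] keep the momentum unchanged and allow summable relative increases of the step size. For constant step sizes, convergence of the iterates under Nesterov's momentum was proved only recently [10, 11], and in Hilbert space it can be merely weak [12].

All these conditions on the step sizes are sufficient conditions. Momentum is known to be sensitive to multiplicative gradient errors [13], but that does not tell us which step size sequences are safe when every step has to pass (5) or (6). We know of no earlier necessary and sufficient condition. Our answer is expressed through the upward variation

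$$V_k:=\sum_{j=2}^k\Big(\ln\frac{\lambda_j}{\lambda_{j-1}}\Big)_+,\qquad V_\infty:=\lim_{k\to\infty}V_k.$$

If $0<\inf\lambda_k\le\sup\lambda_k<\infty$, then $V_\infty<\infty$ is equivalent to $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$.

## 3 An Upper Bound

Put $A_0=0$, $A_1=1$ and $A_k=A_{k-1}t_k/(t_k-1)$ for $k\ge2$. For $k\ge1$, let

$$a_k:=A_k-A_{k-1}=\frac{A_k}{t_k},\qquad \kappa_k:=\frac{t_k^2}{A_k}.$$

Then $a_k\kappa_k=t_k$, and (2) gives $1=\kappa_1\ge\kappa_2\ge\cdots$. For Nesterov's momentum, $\kappa_k=1$, $a_k=t_k$ and $A_k=t_k^2$.

Set $u_0=x_0$ and $u_k=x_{k-1}+t_k(x_k-x_{k-1})$. The relations $y_1=x_0$, $x_k=y_k-\lambda_kg_k$ and (4) are then equivalent to

$$X_k:=A_kx_k=\sum_{i=1}^ka_iu_i,\qquad Y_k:=A_ky_k=X_{k-1}+a_ku_{k-1},\qquad g_k=\frac{u_{k-1}-u_k}{t_k\lambda_k},\tag{7}$$

where $X_0=0$. Any sequence $\{u_k\}_{k\ge0}$ defines vectors $x_k,y_k,g_k$ through (7), with no function involved. We call this a *formal run*, and we put $g_0:=0$.

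The next theorem is included for completeness. Its estimate follows the standard argument of [3, 4], and its convergence proof is that of [10, 11].

**Theorem 3.1** *For any momentum sequence and any positive step sizes, Algorithm 1 satisfies*

$$f(x_k)-f(x^*)\le\frac{\|x_0-x^*\|^2}{2\lambda_kt_k^2}\,e^{V_k},\quad\forall k\ge1.\tag{8}$$

*If also $V_\infty<\infty$, $\inf\lambda_k>0$ and $t_k\to\infty$, then $\{x_k\}$ converges weakly to a minimizer.*

*Proof* Let $\delta_k=f(x_k)-f(x^*)$. Add (3) at $w=x^*$ to $t_k-1$ times (3) at $w=x_{k-1}$, and multiply by $t_k\lambda_k$. Using (7), we get

$$E_k:=\lambda_kt_k^2\delta_k+\tfrac12\|u_k-x^*\|^2\le\lambda_k(t_k^2-t_k)\delta_{k-1}+\tfrac12\|u_{k-1}-x^*\|^2,$$

where the first term on the right is absent for $k=1$. Thus $E_1\le\frac12\|x_0-x^*\|^2$, and $e^{-V_k}E_k$ is nonincreasing by (2). This proves (8).

Under the additional assumptions, $E_k$ converges for each choice of $x^*$. Hence $\{u_k\}$ is bounded, and $\langle u_k,p-q\rangle$ converges for any two minimizers $p,q$. Since $A_k\ge t_k^2\to\infty$, the weighted means $x_k$ inherit both properties. By (8), all weak cluster points of $\{x_k\}$ are minimizers. Any two of them satisfy $\langle p,p-q\rangle=\langle q,p-q\rangle$, so they coincide. □

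## 4 A Lower Bound for Each Step Size Sequence

In this section $\{t_k\}$ is any momentum sequence, and

$$0<\underline\lambda\le\lambda_k\le\overline\lambda<\infty,\qquad\nu:=\overline\lambda/\underline\lambda.\tag{9}$$

In the lemmas and proofs, we rescale $f$ so that $1\le\lambda_k\le\nu$.

As in performance estimation [14, 15], we construct the iterates first and the function afterwards. For a formal run, define

$$\Delta_k:=\kappa_k\lambda_k\big(\langle g_{k+1},X_k\rangle-\langle g_k,X_{k-1}\rangle\big)+\tfrac12\big(\|u_k\|^2-\|u_{k-1}\|^2\big).$$

Substituting $X_{k-1}=X_k-a_ku_k$ and $u_{k-1}=u_k+t_k\lambda_kg_k$ gives

$$\Delta_k=\lambda_kt_k^2\Big(\langle g_{k+1}-g_k,x_k\rangle-\frac{\lambda_k}{2}\|g_k\|^2\Big).\tag{10}$$

Suppose that $\langle g_k,\cdot\rangle$ is the largest of the linear forms $\langle g_j,\cdot\rangle$ at both $x_{k-1}$ and $y_k$, for every $k$. Then $\Delta_k\le0$ is the test (5) for the supremum of these forms.

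The quantity $\Delta_k$ is additive over orthogonal sums of formal runs. We build components that have $\Delta_k>0$ at the step where they start, and $\Delta_k<0$ at each later increase of the step size. The surplus of the old components then pays for starting new ones.

Let $\phi_k=1$ if $\lambda_{k+1}>\lambda_k$, and $\phi_k=0$ otherwise. Put

$$\omega_k:=6\nu-2\lambda_k\phi_k\in[4\nu,6\nu],\qquad K_k:=\kappa_k(6\nu\lambda_k+6\nu^2+3\nu)\le15\nu^2\kappa_k,$$

$$R_k:=\kappa_k(\lambda_k-\lambda_{k-1})_++\tfrac12(\kappa_{k-1}-\kappa_k)\,\omega_{k-1}\quad(k\ge2).$$

**Lemma 4.1** *For each $s\ge1$, there is a formal run in $\ell^2$ with $u_k=0$ for $k<s$ and with the following properties.*

*(i) If $k>s$, $P\in\{X_{k-1},Y_k\}$ and $j\ne k$, then $\langle g_k,P\rangle\ge6\nu$ and $\langle g_j,P\rangle\le6\nu-1$.*

*(ii) $\Delta_k=0$ for $k<s$, $\Delta_s=K_s$, and $\Delta_k=-R_k$ for $k>s$.*

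*(iii) $\|g_k\|^2\le36\nu^2/A_{k-1}$ for $k\ge2$, and $\|X_k\|^2\ge3\nu^2\kappa_s(A_k-A_{s-1})^2$ for $k\ge s$.*

*Proof* Take an orthonormal family $\{e_k,e_k'\}_{k\ge s}$ and let $W=12\nu^2\kappa_s$. For $k\ge s$, put $u_k=v_k+\xi_k$, where

$$\xi_k=\sqrt{\kappa_k\omega_k}\,e_k',\qquad v_s=\sqrt W e_s,\qquad v_k=\alpha_kv_{k-1}+\sqrt{(1-\alpha_k^2)W}\,e_k\quad(k>s).$$

With $\pi_k:=\langle v_k,X_k\rangle$, the coefficients are

$$\alpha_k:=1-\frac{t_k\lambda_kh_k}{\pi_{k-1}},\qquad h_k:=6\nu+\phi_{k-1}-\frac{t_{k-1}\omega_{k-1}}{t_k\lambda_k}.$$

The last fraction lies in $[2,6\nu]$, so $0\le h_k\le6\nu-1$. If the preceding $\alpha_i$ lie in $[0,1]$, then $v_s,\dots,v_{k-1}$ have squared norm $W$ and nonnegative inner products. Hence

$$\pi_{k-1}\ge a_{k-1}W\ge12\nu^2t_{k-1}\ge6\nu^2t_k\ge t_k\lambda_kh_k.\tag{11}$$

Thus $\alpha_k\in[0,1]$, and the construction is well defined.

(i) For $j>s$, we have

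$$t_j\lambda_j\langle g_j,v_i\rangle=\begin{cases}(1-\alpha_j)\,W\alpha_{i+1}\cdots\alpha_{j-1},&s\le i<j,\\-(1-\alpha_j)\,W\alpha_{j+1}\cdots\alpha_i,&i\ge j.\end{cases}\tag{12}$$

So $\langle g_j,v_i\rangle$ is nonnegative and nondecreasing in $i$ for $i<j$, and nonpositive for $i\ge j$. Moreover,

$$a_{j-1}\langle g_j,\xi_{j-1}\rangle=\frac{t_{j-1}\omega_{j-1}}{t_j\lambda_j},\qquad a_j\langle g_j,\xi_j\rangle=-\frac{\omega_j}{\lambda_j}\le-4,$$

and $g_j$ is orthogonal to the other $\xi_i$. The choice of $\alpha_j$ gives $\sum_{i=s}^{j-1}a_i\langle g_j,v_i\rangle=h_j$. Therefore

$$\langle g_j,X_{j-1}\rangle=6\nu+\phi_{j-1},\quad\forall j>s.\tag{13}$$

Since $\langle g_k,u_{k-1}\rangle\ge0$, the first inequality in (i) follows. For the second, there are three cases.

- If $j\le s$, then $g_j$ is zero or a negative multiple of $u_s$, so $\langle g_j,P\rangle\le0$.
- If $s<j<k$, then $P-X_{j-1}$ is a nonnegative combination of $u_j,\dots,u_{k-1}$, in which $u_j$ has coefficient at least $a_j$. Hence $\langle g_j,P\rangle\le6\nu+1-4$.
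- If $j>k$, then no $\xi_i$ contributes to $\langle g_j,P\rangle$. By (12), $\langle g_j,P\rangle\le\sum_{i=s}^ka_i\langle g_j,v_i\rangle\le h_j\le6\nu-1$.

(ii) The case $k<s$ is immediate. For $k\ge s$, (13) gives

$$\kappa_k\lambda_k\langle g_{k+1},X_k\rangle+\tfrac12\|u_k\|^2=6\nu\kappa_k\lambda_k+\tfrac12W+3\nu\kappa_k.$$

For $k=s$, this is $\Delta_s$ and equals $K_s$. For $k>s$, we obtain $\Delta_k$ by subtracting $\kappa_k\lambda_k(6\nu+\phi_{k-1})+\frac12W+\frac12\kappa_{k-1}\omega_{k-1}$. The result is $-R_k$.

(iii) For $k>s$, (11) gives $(1-\alpha_k)W\le6\nu^2t_k/a_{k-1}\le12\nu^2\kappa_{k-1}$. Thus

$$\|u_{k-1}-u_k\|^2=2(1-\alpha_k)W+\kappa_{k-1}\omega_{k-1}+\kappa_k\omega_k\le36\nu^2\kappa_{k-1}.$$

Also $\|u_s\|^2\le18\nu^2\kappa_s$. Since $\kappa_{k-1}/t_k^2\le1/A_{k-1}$, the bound on $g_k$ follows. Finally, $\pi_s=a_sW$, and for $k>s$,

$$\pi_k=\pi_{k-1}-t_k\lambda_kh_k+a_kW\ge\pi_{k-1}+\tfrac12a_kW.$$

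Hence $\|X_k\|\ge\pi_k/\sqrt W\ge\frac12\sqrt W(A_k-A_{s-1})$. □

To combine the components, define

$$m_0=0,\quad m_1=1,\quad m_k=m_{k-1}\Big(1+\frac{R_k}{K_k}\Big),\qquad d_1=1,\quad d_k=\frac{m_{k-1}}{A_k}\quad(k\ge2).$$

We have $\lambda_{k-1}\ge1$, and $1+c(r-1)\ge r^c$ for $r\ge1$ and $0<c<1$. Therefore

$$\frac{m_k}{m_{k-1}}\ge\exp\Big(\frac{V_k-V_{k-1}}{15\nu^2}\Big),\qquad m_k\ge\exp\Big(\frac{V_k}{15\nu^2}\Big).\tag{14}$$

**Lemma 4.2** *There is a formal run in $\ell^2$ with $0<\|x_0\|^2\le30\nu^2$ such that, for all $k\ge1$,*

$$\langle g_{k+1}-g_k,x_k\rangle=\frac{\lambda_k}{2}\|g_k\|^2,\tag{15}$$

$$\langle g_k-g_j,p\rangle\ge d_k,\quad\forall p\in\{x_{k-1},y_k\},\ \forall j\ge0,\ j\ne k,\tag{16}$$

$$\langle g_{k+1},x_k\rangle\ge\frac{6\nu m_k}{A_k},\qquad\|g_{k+1}\|^2\le\frac{36\nu^2m_{k+1}}{A_k}.\tag{17}$$

*If the momentum is Nesterov's and $V_\infty=\infty$, then $\|x_k\|\to\infty$.*

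*Proof* Multiply the run of Lemma 4.1 with index $s$ by $\sqrt{m_s-m_{s-1}}$, and take the orthogonal sum over $s\ge1$. Add one more coordinate, in which $u_0=\sqrt{2K_1}$ and $u_k=0$ for $k\ge1$. Each $u_k$ has only finitely many nonzero components.

By Lemma 4.1(ii), $\Delta_1=K_1-K_1=0$, and $\Delta_k=(m_k-m_{k-1})K_k-m_{k-1}R_k=0$ for $k\ge2$. Now (10) gives (15).

For $k\ge2$, only the components with $s<k$ contribute to $X_{k-1}$ and $Y_k$, and their weights sum to $m_{k-1}$. Lemma 4.1(i) therefore gives (16). For $k=1$, we have $p=u_0$, $\langle g_1,p\rangle=2K_1/\lambda_1\ge1$, and $\langle g_j,p\rangle=0$ for $j\ne1$. Summing parts (i) and (iii) of Lemma 4.1 gives (17).

For Nesterov's momentum, part (iii) also gives $\liminf_k\|x_k\|^2\ge3\nu^2m_s$ for every $s$. The last assertion follows from (14). □

We use the following interpolation theorem, proved in [15] for finite families and in [16] for arbitrary ones. Suppose that points $p_i$, vectors $q_i$ and numbers $c_i$ satisfy

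$$c_i\ge c_j+\langle q_j,p_i-p_j\rangle+\frac1{2L}\|q_i-q_j\|^2,\quad\forall i,j.\tag{18}$$

Then some convex function $h$ with $L$-Lipschitz gradient has $h(p_i)=c_i$ and $\nabla h(p_i)=q_i$ for all $i$.

**Lemma 4.3** *Let $\theta\in(0,1)$ and $1\le N\le\infty$. Suppose that, for some $M$, the run of Lemma 4.2 satisfies*

$$\max\big\{\|g_k\|^2,\ \|x_{k-1}\|^2,\ \|y_k\|^2,\ d_1+\dots+d_{k+1}\big\}\le Md_k\tag{19}$$

*for all integers $1\le k\le N+1$. Then there are a finite $n\le N+2$, a smooth strongly convex $f$ on $\mathbb R^n$ with $\min f=f(0)=0$, and a starting point with $0<\|x_0\|^2\le30\nu^2$, such that the following holds for all integers $1\le k\le N$. The $k$th gradient step of Algorithm 1 passes (5), every step size $\lambda\ge\lambda_k/\theta$ fails that test at $y_k$, and*

$$f(x_k)\ge\frac{5\nu m_k}{A_k}.\tag{20}$$

*Proof* Put $\varepsilon=(1-\theta)/(2M)$, $d_0=b_0=0$ and $b_k=\varepsilon(d_1+\dots+d_k)$. By (19), $M>1$ and

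$$\varepsilon d_k\le b_k\le b_{k+1}\le\tfrac12(1-\theta)d_k.\tag{21}$$

Also $b_{k-1}\le(1-1/M)b_k$, so $d_j\le M(1-1/M)^{k-j}d_k$ for $j\le k$. Hence there is an integer $r\ge1$ such that

$$M\sqrt{d_jd_k}\le\frac\varepsilon2(d_j+d_k)\quad\text{whenever }|j-k|>r.\tag{22}$$

*Reduction of the dimension.* Replace the $x_k$ by vectors in $\mathbb R^{r+3}$ in such a way that any $r+3$ consecutive vectors keep their Gram matrix. This can be done inductively, because the preceding $r+2$ vectors leave at least one orthogonal direction free. Define the new $y_k$ and $g_k$ by $y_1=x_0$, (4) and $x_k=y_k-\lambda_kg_k$. If $N$ is finite, restrict further to the span of $x_0,\dots,x_{N+1}$.

The vectors $y_k$ and $g_k$ depend only on $x_{k-2},x_{k-1},x_k$. So (15), (17) and (19) are preserved, and so is (16) for $j=0$ and for $|j-k|\le r$. For the other $j$, we bound $\langle g_j,p\rangle$ by the Cauchy–Schwarz inequality, (19) and (22). In all cases,

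$$\langle g_k-g_j,p\rangle\ge d_k-\frac\varepsilon2(d_j+d_k).$$

Let $\ell_k(w)=\langle g_k,w\rangle-b_k$, $S_k=\{x_{k-1},y_k\}$ and $S_0=\{0\}$. With (21), we obtain

$$\ell_k(p)-\ell_j(p)\ge\frac\varepsilon2(d_j+d_k),\quad\forall p\in S_k,\ j\ne k.\tag{23}$$

For $k=0$, this holds because $b_j\ge\varepsilon d_j$.

*Interpolation.* Put $\mu=\varepsilon/(12M)$, $y_0:=0$, and

$$\tilde\ell_k(w)=\ell_k(w)+\frac\mu2\|w-y_k\|^2-\frac\mu2\|w\|^2.$$

This function is affine, and its slope $g_k-\mu y_k$ has squared norm at most $4Md_k$. For $p\in S_k$ and every $j$, (19) gives $|\tilde\ell_j(p)-\ell_j(p)|\le\mu M(d_j+d_k)$. Hence (23) holds for the $\tilde\ell_k$ with $\varepsilon/4$ in place of $\varepsilon/2$.

Assign to each point of $S_k$ the value and the slope of $\tilde\ell_k$. These data satisfy (18) with $L=16M/\varepsilon$. Let $h$ interpolate them, and put $f=h+\frac\mu2\|\cdot\|^2$. Then $f$ is smooth and strongly convex, $f(0)=0$ and $\nabla f(0)=0$. Moreover, $f\ge\ell_k$ everywhere, and

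$$f(y_k)=\ell_k(y_k),\qquad\nabla f(y_k)=g_k,\qquad f(x_k)\le\ell_{k+1}(x_k)+2\mu Md_{k+1}.$$

*The tests.* By (15),

$$\ell_{k+1}(x_k)=f(y_k)-\frac{\lambda_k}{2}\|g_k\|^2-\varepsilon d_{k+1}.$$

Since $2\mu M\le\varepsilon$, the test (5) holds. Next let $\tau\ge1/\theta$. By (16), $\ell_{k+1}(y_k)\le f(y_k)-d_k$. Therefore

$$\begin{aligned}f(y_k-\tau\lambda_kg_k)&\ge\tau\ell_{k+1}(x_k)-(\tau-1)\ell_{k+1}(y_k)\\&\ge f(y_k)-\frac{\tau\lambda_k}{2}\|g_k\|^2+\tau\big((1-\theta)d_k-\varepsilon d_{k+1}\big).\end{aligned}$$

The last term is positive by (21), so the step size $\tau\lambda_k$ is rejected. Finally, $f(x_k)\ge\langle g_{k+1},x_k\rangle-b_{k+1}$ and $b_{k+1}\le d_{k+1}\le m_k/A_k$. Together with (17), this gives (20). □

We can now prove the counterpart of (8).

**Theorem 4.1** *Let $\{t_k\}$ be a momentum sequence, let $\{\lambda_k\}$ satisfy (9), and let $N\ge1$. For each of the types G and H, there are a smooth convex function $f$ on $\mathbb R^n$, $n\le N+3$, a minimizer $x^*$, a point $x_0\ne x^*$, and $N$ steps of Algorithm 1 of that type such that*

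$$f(x_N)-f(x^*)\ge\frac{\|x_0-x^*\|^2}{6\overline\lambda A_N}\exp\Big(\frac{V_N}{15\nu^2}\Big).\tag{24}$$

*For Nesterov's momentum, $A_N=t_N^2\le N^2$.*

*Proof* Since $N$ is finite, (19) holds for some $M$. For type G, (24) follows from (20), (14) and $\|x_0\|^2\le30\nu^2$.

For type H, take the run of Lemma 4.2 in the span of $x_0,\dots,x_{N+1}$. Let $Z$ be the convex hull of $g_0,\dots,g_{N+1}$, let $D$ be its diameter, and put

$$h(x)=\max_{g\in Z}\Big\{\langle g,x\rangle-\frac\varepsilon2\|g\|^2\Big\},\qquad\varepsilon>0.$$

Then $\nabla h(x)$ is the projection of $x/\varepsilon$ onto $Z$, and $\min h=h(0)=0$. For $z_k=\varepsilon g_k$, we have $\nabla h(z_k)=g_k$. By (16) and (15),

$$\langle z_k-x_k,g_k-\nabla h(x_k)\rangle\le\langle g_{k+1}-g_k,x_k\rangle+\varepsilon D^2=\frac{\lambda_k}{2}\|g_k\|^2+\varepsilon D^2,\quad k\le N.$$

To absorb $\varepsilon D^2$, add one coordinate, started at $\eta>0$. On it, use a smooth convex function $\psi\ge0$ with $\psi(0)=0$ and $\psi'=\delta>0$ on $[\eta/2,\infty)$. If $\delta$ is small, the first $N$ exact steps stay in this half-line. Let $z_k$ and $x_k$ agree in the new coordinate. This coordinate adds nothing to the left side of the inequality in (6), and it adds $\lambda_k\delta^2/2$ to the right side.

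Thus $f(x,\zeta)=h(x)+\psi(\zeta)$ satisfies (6) for $k\le N$ once $\varepsilon D^2\le\delta^2/2$. Its value at the $N$th iterate is at least $6\nu m_N/A_N-\varepsilon D^2/2$, and the squared initial distance to the origin is at most $30\nu^2+\eta^2$. Taking $\eta$, $\delta$ and $\varepsilon$ small, in this order, gives (24). □

**Theorem 4.2** *Let the momentum be Nesterov's, and let $\{\lambda_k\}$ satisfy (9). The following are equivalent.*

*(a) $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$.*

*(b) There is a constant $C$ such that $f(x_N)-f(x^*)\le C\|x_0-x^*\|^2/N^2$ for all $N$ and $n$, all smooth convex $f$ on $\mathbb R^n$ with a minimizer $x^*$, and all runs of $N$ steps of type G.*

*(c) The same holds for steps of type H.*

*(d) For every problem (1) in every Hilbert space, every sequence $\{x_k\}$ generated by Algorithm 1 converges weakly.*

*Proof* By Theorem 3.1, (a) implies (b), (c) and (d). Suppose that (a) fails, so that $V_\infty=\infty$. Then (b) and (c) fail by Theorem 4.1.

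For (d), take the run of Lemma 4.2 and put $f=\sup_{j\ge0}\langle g_j,\cdot\rangle$. This function is proper, closed and convex, and $0$ is a minimizer. By (16) and (15),

$$f(x_k)=\langle g_{k+1},x_k\rangle=\langle g_k,x_k\rangle+\frac{\lambda_k}{2}\|g_k\|^2.$$

So (3) reduces to $f(w)\ge\langle g_k,w\rangle$, which is true. Since $\|x_k\|\to\infty$, (d) fails. □

*Remark 4.1* The constant in (b) and (c) must not depend on the Lipschitz constant of $\nabla f$, just as in [4, Theorem 5.1]. The functions in Theorem 4.1, and their Lipschitz constants, depend on $N$. In the divergence result of the next section, a single function serves for all iterations.

## 5 Backtracking with Increasing Trial Steps

Fix $\lambda_0>0$ and $\theta\in(0,1)$.

> **Algorithm 2: The accelerated gradient method with backtracking**
>
> **Step 0.** Choose $x_0\in\mathbb R^n$ and put $y_1=x_0$.
>
> **Step $k$** $(k\ge1)$. Take a trial value $\hat\lambda_k$. Let $\lambda_k$ be the first of $\hat\lambda_k,\theta\hat\lambda_k,\theta^2\hat\lambda_k,\dots$ for which $x_k=y_k-\lambda_k\nabla f(y_k)$ passes (5). Define $y_{k+1}$ by (4).

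The *growth rule* takes $\hat\lambda_k=\rho_k\lambda_{k-1}$, where $\{\rho_k\}\subset[1,\infty)$ is a given bounded sequence. The *reset rule* takes $\hat\lambda_k=\lambda_0$. The line searches in [2, 3] use the growth rule with $\rho_k\equiv1$.

**Theorem 5.1** *(i) Let Algorithm 2 use Nesterov's momentum and the growth rule. A bound*

$$f(x_k)-f(x^*)\le\frac{C\|x_0-x^*\|^2}{\lambda_kk^2}$$

*holds with one constant $C$ for all $k$, all dimensions, all starting points and all smooth convex $f$ with a minimizer $x^*$ if and only if $\prod_k\rho_k<\infty$.*

*(ii) Let Algorithm 2 use any momentum sequence with $t_k\to\infty$, and either the reset rule or the growth rule with $\inf\rho_k>1$. Then there are a finite $n$, a smooth strongly convex $f$ on $\mathbb R^n$, a starting point, and constants $c>0$ and $q>1$ such that*

$$f(x_k)-f(x^*)\ge c\,q^k,\quad\forall k\ge1.$$

*Proof* Under the growth rule, $e^{V_k}\le\prod_j\rho_j$. So the sufficiency in (i) follows from Theorem 3.1.

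For the other assertions, we prescribe the step sizes. Under the reset rule, let them alternate between $\lambda_0$ and $\theta\lambda_0$. Under the growth rule with $\prod\rho_k=\infty$, choose a parity class of indices on which the product diverges. For $k$ in this class, put $\lambda_k=\hat\lambda_k$. For the other $k$, let $\lambda_k$ be the first trial value not exceeding $\lambda_0$. By induction, $\theta\lambda_0\le\lambda_k\le\lambda_0\sup_j\rho_j$. In both cases, (9) holds and $V_\infty=\infty$.

Every trial value preceding $\lambda_k$ is at least $\lambda_k/\theta$. Hence, on the function of Lemma 4.3, the line search selects exactly the prescribed step sizes for $k\le N$. Taking $N$ finite and large, and using (14) and (20), proves the necessity in (i).

For (ii), we verify (19) with $N=\infty$. Below, $C$ denotes constants independent of the indices. The ratios $A_k/A_{k-1}=t_k/(t_k-1)$, $k\ge2$, are bounded and tend to $1$. Since $\kappa_{k-1}/\kappa_k\le A_k/A_{k-1}$, the ratios $m_k/m_{k-1}$ are bounded too. Thus $d_{k+1}/d_k$ is bounded above and away from zero, and (17) gives $\|g_k\|^2\le Cd_k$.

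The step size grows by at least a fixed factor at every second iteration. By (14), $\liminf_k d_{k+2}/d_k>1$. Hence, for some $q>1$,

$$d_j\le Cq^{j-k}d_k,\quad\forall j\le k.\tag{25}$$

This gives $d_1+\dots+d_{k+1}\le Cd_k$. The coefficient in (4) lies in $[0,1]$, so

$$\|x_k-x_{k-1}\|\le\nu\sum_{j\le k}\|g_j\|\le C\sqrt{d_k}.$$

Summing once more and using (25), we find that $\|x_{k-1}\|$, $\|x_k\|$ and $\|y_k\|$ are at most $C\sqrt{d_k}$. Thus Lemma 4.3 applies with $N=\infty$. By (20) and (25), $f(x_k)\ge d_{k+1}\ge cq^k$. □

*Remark 5.1* Part (ii) covers arbitrarily small fixed growth factors and all the momentum sequences of [5]. The dimension and the function depend on these choices. It does not apply to the methods of [6, 7], where the momentum is tied to the step size. Rather, it shows that this adjustment cannot simply be omitted.

## 6 Exact Proximal Steps

We return to the hypothesis of [4], namely Nesterov's momentum with nondecreasing, possibly unbounded, parameters. Convergence of the iterates is proved in [4] only for the unaccelerated algorithm. Our construction moves along consecutive basis vectors of $\ell^2$, as Hundal's example for alternating projections does [17].

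Throughout this section, the momentum is Nesterov's. Let $0=n_0<n_1<\cdots$, where each block $I_j=\{n_{j-1}+1,\dots,n_j\}$ has at least two elements. Put

$$l_j=\sum_{k\in I_j}t_k,\qquad\Lambda_j=\sum_{k\in I_j}t_k\lambda_k,\qquad s_k=\frac1{\Lambda_j}\sum_{i\in I_j,\,i\le k}t_i\lambda_i\quad(k\in I_j),$$

$$B_0=0,\qquad B_j=\sum_{k\in I_j}t_ks_k,\qquad D_j=l_j-B_j>0,$$

and define

$$Q_1=1,\qquad\frac{Q_{j+1}}{Q_j}=\frac{1+D_{j+1}/B_j}{1+\Lambda_j/\Lambda_{j+1}}.\tag{26}$$

**Lemma 6.1** *Suppose that $D_{j+1}\Lambda_{j+1}\ge B_j\Lambda_j$ for all $j\ge1$. Then there are a proper closed convex $f$ on $\ell^2$ with $\min f=f(0)=0$, and a run of type E, such that*

$$f(x_{n_j})=\frac{Q_j}{t_{n_j}^2(\Lambda_j+\Lambda_{j+1})},\qquad\|x_{n_j}\|^2\ge\frac{Q_jD_j}{t_{n_j}^4},\quad\forall j\ge1.\tag{27}$$

*Proof* Let $\{e_j\}$ be the standard basis, and put

$$U_j=\sqrt{\frac{Q_j}{B_{j-1}+D_j}},\qquad G_0=0,\qquad G_j=\frac{U_je_j-U_{j+1}e_{j+1}}{\Lambda_j},\qquad f=\sup_{j\ge0}\langle G_j,\cdot\rangle.$$

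Take the formal run with $u_0=U_1e_1$ and $u_k=(1-s_k)U_je_j+s_kU_{j+1}e_{j+1}$ for $k\in I_j$. Then $g_k=G_j$ on $I_j$, and

$$X_{n_j}=\sum_{i\le j}U_i(B_{i-1}+D_i)e_i+U_{j+1}B_je_{j+1}.$$

This gives the second relation in (27). By (26), $U_{j+1}^2B_j=Q_j\Lambda_{j+1}/(\Lambda_j+\Lambda_{j+1})$. Hence

$$\langle G_i,X_{n_j}\rangle=\begin{cases}(Q_i-Q_{i+1})/\Lambda_i,&1\le i<j,\\Q_j/(\Lambda_j+\Lambda_{j+1}),&i=j,\ j+1,\\0,&\text{otherwise}.\end{cases}$$

The hypothesis says that $Q_{i+1}\ge Q_i$. Therefore, for every $i\ne j$, the quantity $\langle G_j-G_i,X_k\rangle$ is nonnegative at $k=n_{j-1}$ and at $k=n_j$.

Its increments are $t_k\langle G_j-G_i,u_k\rangle$. Since $\langle G_i,G_j\rangle\le0$, the factor $\langle G_j-G_i,u_k\rangle$ decreases on $I_j$. So the increments change sign at most once, from positive to negative, and the quantity is nonnegative on the whole block.

Thus $f(x_k)=\langle G_j,x_k\rangle$ and $g_k\in\partial f(x_k)$ for $k\in I_j$. The steps are exact, and the first relation in (27) holds. □

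**Theorem 6.1** *Let Algorithm 1 use Nesterov's momentum.*

*(i) Let $\{\lambda_k\}$ be positive and nondecreasing. If it is bounded, then every run on every problem (1) converges weakly to a minimizer. If it is unbounded, then some problem (1) in $\ell^2$ has an unbounded run of type E.*

*(ii) For every $\nu>1$, there are a periodic sequence with values in $\{1,\nu\}$ and a problem (1) in $\ell^2$ for which a run of type E has $\limsup_kf(x_k)=\infty$.*

*Proof* (i) The bounded case follows from Theorem 3.1. In the unbounded case, take $n_j=8^j$ for $j\ge1$. With $t_0:=0$, we have $l_j=t_{n_j}^2-t_{n_{j-1}}^2\in[\frac{15}{64}n_j^2,\,n_j^2]$. Consequently,

$$r_j:=\frac{l_{j+1}}{l_j}\in[15,274],\qquad\varepsilon_j:=\frac1{l_j^2}\sum_{k\in I_j}t_k^2\le5\cdot8^{-j}.$$

Monotonicity of $\{\lambda_k\}$ gives $s_k\le l_j^{-1}\sum_{i\in I_j,\,i\le k}t_i$. Hence

$$B_j\le\tfrac12(1+\varepsilon_j)l_j,\qquad D_j\ge\tfrac12(1-\varepsilon_j)l_j.$$

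In particular, $D_{j+1}\ge B_j$. Since also $\Lambda_{j+1}\ge\Lambda_j$, Lemma 6.1 applies.

The block means $\Lambda_j/l_j$ are nondecreasing and tend to infinity. So their ratios $q_j:=(\Lambda_j/l_j)/(\Lambda_{j+1}/l_{j+1})$ lie in $(0,1]$ and satisfy $\sum_j(1-q_j)=\infty$. By (26),

$$\frac{Q_{j+1}/l_{j+1}}{Q_j/l_j}\ge\frac{1-\varepsilon_{j+1}}{1+\varepsilon_j}\cdot\frac{1+r_j}{q_j+r_j}\ge\frac{1-\varepsilon_{j+1}}{1+\varepsilon_j}\Big(1+\frac{1-q_j}{275}\Big).$$

As $\{\varepsilon_j\}$ is summable, $Q_j/l_j\to\infty$. The numbers $l_jD_j/t_{n_j}^4$ are bounded away from zero, so (27) gives $\|x_{n_j}\|\to\infty$.

(ii) Fix an integer $p>64\nu/(\nu-1)$ and take $n_j=2pj$. Let $\lambda_k=1$ on the first half of each block and $\lambda_k=\nu$ on the second half. The sums of $t_k$ over these halves are at least $pn_j/8$ and $pn_j/4$, respectively. With all indices in $I_j$,

$$D_j\Lambda_j=\sum_{k<i}t_kt_i\lambda_i,\qquad B_j\Lambda_j=\sum_{k<i}t_kt_i\lambda_k+\sum_kt_k^2\lambda_k\le4\nu p^2n_j^2.$$

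Therefore

$$(D_j-B_j)\Lambda_j\ge pn_j^2\Big(\frac{(\nu-1)p}{32}-2\nu\Big)\ge c\,B_j\Lambda_j$$

for some $c>0$ independent of $j$. Periodicity of $\{\lambda_k\}$ and monotonicity of $\{t_k\}$ give $D_{j+1}\Lambda_{j+1}\ge D_j\Lambda_j\ge(1+c)B_j\Lambda_j$, so Lemma 6.1 applies.

Since $\Lambda_j/\Lambda_{j+1}\to1$, (26) yields $\liminf_jQ_{j+1}/Q_j\ge1+c/2$. The denominator in the first relation of (27) grows only polynomially. Hence $f(x_{n_j})\to\infty$. □

## 7 Conclusions

With Nesterov's momentum and step sizes bounded above and away from zero, bounded variation is exactly the condition for a uniform $O(1/k^2)$ bound, under either the sufficient decrease test or the He–Yuan criterion. Backtracking with a fixed growth factor or with reset can diverge on a smooth strongly convex problem in finite dimension. For nondecreasing parameters, boundedness is exactly the condition for weak convergence of the iterates on all solvable problems in Hilbert space.

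Three questions remain open here. We have not found the best coefficient of $V_N$ between those in (8) and (24). We have not characterized the safe nonmonotone sequences when the steps are exact or the Lipschitz constant is fixed. We also do not know which unbounded nondecreasing sequences ensure convergence of the iterates in a fixed finite dimension.
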